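# Optimal Planning Complexity of General Reinforcement Learning with Non-Markovian Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In General Reinforcement Learning (GRL), an agent can plan by mapping histories to finitely many states and solving a surrogate MDP on them. How many states guarantee that every optimal policy of every surrogate is near-optimal? For $A$ actions, discount-factor $\gamma$ and normalized optimality-gap $\varepsilon$, Majeed and Hutter proved the bound $O(\varepsilon^{-1}(1-\gamma)^{-2}A2^A)$, and $O(\varepsilon^{-1}(1-\gamma)^{-2}\log^3A)$ when actions are sequentialized into bits. They suggested that the latter might be the best possible. We show that three spare bits in the action code reduce it to $O(\log\varepsilon^{-1}\cdot(1-\gamma)^{-1}\cdot\log A)$. If the rewards are normalized to be positive, two spare bits give exactly optimal policies from $3\lceil\log_2A\rceil+2$ states, for every $\gamma$. Both bounds are optimal up to a constant factor among all fixed-length binary codes. Without sequentialization, we prove that $\Omega(\varepsilon^{-1}(1-\gamma)^{-2}A2^A)$ states are necessary once $A$ exceeds a polylogarithmic threshold, which matches the upper bound in every factor.

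## 1 Introduction

In GRL, percepts and rewards may depend on the entire past, so the usual planning algorithms for Markov Decision Processes (MDPs) do not apply directly. Extreme State Aggregation (ESA) [Hut16] makes them available again. An abstraction sends each history to one of finitely many states. Averaging the dynamics within each state gives a *surrogate* MDP, whose optimal policy is then used in the real environment. The averaging weights depend on how the agent gathered its experience, so the guarantee should hold for all of them.

The known abstractions obtain this guarantee by making the surrogate's values accurate. This is the source of their polynomial dependence on the accuracy and the horizon. We use a different mechanism. A correct and an incorrect decision both lead to one common state, but the incorrect one arrives a step later. The surrogate may misjudge the value of that state badly, yet discounting still favors the correct decision. A few spare bits in the action code make room for the delay.

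**Related Work.** Write $H:=1/(1-\gamma)$ and $d:=\lceil\log_2A\rceil$. The first bound valid for all environments was $(2H^2/\varepsilon)^A$, due to Hutter [Hut16] and quoted here in the form given in [MH21b]. Majeed and Hutter [MH21a] introduced action-sequentialization, including the padding of an action-space with repeated actions, and obtained $O(d^6H^6/\varepsilon^2)$. The closest work is their later paper [MH21b], which contains the best published bounds we know of. It asks for a matching lower bound, and whether sequentialization can be dispensed with. Our results compare as follows, where $T\le\lceil H\ln(1/\varepsilon)\rceil$ is defined in (1).

| Setting | Upper bound | Lower bound |
|---|---|---|
| Original actions | $O(A2^AH^2/\varepsilon)$ [MH21b] | $\Omega(A2^AH^2/\varepsilon)$ for large $A$ (Theorem 15) |
| $d$ bits | $O(d^3H^2/\varepsilon)$ [MH21b] | $\Omega(1/\varepsilon)$ for $A=2^d$ (Proposition 12) |
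| $d+3$ bits | $(2d+3)T+d+2$ (Theorem 8) | $dT$ for every code (Theorem 10) |
| $d+2$ bits, positive rewards | $3d+2$ (Theorem 9) | $d$ for every code (Theorem 10) |

For $A=2^{10}$, $\gamma=0.99$ and $\varepsilon=0.01$, the binarized bound of [MH21b] exceeds $10^{10}$. Theorem 8 gives $10{,}569$ states and Theorem 9 gives $32$.

Recording an optimal action in the state is not enough by itself, since the surrogate may prefer another action [LWL06]. Leike's counter-example [Hut16, Theorem 10] shows that adding an approximate optimal value does not repair this. Other work bounds the loss of a given approximate abstraction [AHL16, ML26], whereas we bound the size of the best one.

**Notation.** We write $\Delta(X)$ for the distributions on a countable set $X$, and $|X|$ for the size of a set or the length of a string. Juxtaposition denotes concatenation. Throughout, $A\ge2$ and $\gamma,\varepsilon\in(0,1)$, and

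$$T:=\min\{t\ge1:\gamma^t\le\varepsilon\}=\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/\gamma)}\right\rceil\le\lceil H\ln(1/\varepsilon)\rceil. \tag{1}$$

**Paper Structure.** Section 2 sets up the problem and ends with the bounds of [MH21b]. Section 3 proves the new upper bounds and Section 4 the lower bounds. Section 5 discusses their scope and what remains open.

## 2 Problem Setup

**General Reinforcement Learning.** Let $\mathcal A=\{a^1,\dots,a^A\}$ be the action-space and $\mathcal E$ a countable percept-space. A history $h\in\mathcal H$ is a finite alternating sequence of percepts and actions that begins and ends with a percept. After action $a$ at history $h$, the environment draws a percept from $\mu(\cdot\mid ha)$ and pays a reward in $[0,1]$ with mean $r(ha)$.

The value $V^\pi(h)\in[0,H]$ of a policy $\pi:\mathcal H\to\Delta(\mathcal A)$ is its expected $\gamma$-discounted reward from $h$. We fix a deterministic optimal policy $\pi^*$, with value $V^*$. A policy $\pi$ is $\eta$-optimal if $V^*(h)-V^\pi(h)\le\eta$ for all $h$.

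**Planning with Surrogate MDP.** An abstraction is a map $\psi$ from the histories onto a finite set $\mathcal S$ of size $S$. In our constructions, states that receive no history are discarded.

**Definition 1 (Surrogate MDP).** A *dispersion* $B$ assigns to each state $s$ and action $a$ a distribution $B(\cdot\mid sa)$ on $\psi^{-1}(s)$. Its surrogate MDP has discount-factor $\gamma$ and

$$\bar r(sa):=\sum_hB(h\mid sa)\,r(ha),\qquad \bar\mu(s'\mid sa):=\sum_hB(h\mid sa)\sum_{e:\,\psi(hae)=s'}\mu(e\mid ha).$$

Its optimal value functions are denoted by $v^*$ and $q^*$.

The time weights of [MH21b] are absorbed into $B$. When $B(\cdot\mid sa)$ is the point mass at $h$, we say that $(s,a)$ is *placed on* $h$. A state is placed on $h$ if this holds for all its actions. A policy $\pi$ of the surrogate is *uplifted* to the policy $h\mapsto\pi(\psi(h))$.

**Action-Sequentialization.** A *code* of length $n$ is a surjection $D:\{0,1\}^n\to\mathcal A$, fixed independently of the environment. Necessarily $n\ge d$. As in [MH21a], words with the same image are treated as distinctly labeled copies of one action. We let $\pi^*$ ignore which copies were used in the past.

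The *binarized environment* has actions $\{0,1\}$, discount-factor $\lambda:=\gamma^{1/n}$, and histories $(h,x)$, where $x$ is a bit string with $|x|<n$. If $|x|<n-1$, the bit $b$ pays zero and leads to $(h,xb)$. If $|x|=n-1$, it executes $D(xb)$, pays the resulting reward, and leads to the next original history with an empty bit string. Abstractions and surrogates of this environment are defined as above, with $\lambda$ in place of $\gamma$. A policy for it yields a policy for the original environment by producing $n$ bits in turn.

**Extreme State Aggregation.** We give a name to the guarantee studied in [MH21b].

**Definition 2 (Admissibility).** An abstraction of an environment, or of a binarized version of it, is *$\varepsilon$-admissible* if, for every dispersion, every optimal policy of the surrogate uplifts to an $\varepsilon H$-optimal policy of the original environment.

**Theorem 3 ([MH21b, Theorems 10 and 11]).** *Every environment has an $\varepsilon$-admissible abstraction, and so does its binarized version with $n=d$. Their sizes satisfy, respectively,*

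$$S\le\frac{(1+3\gamma)A2^{A-1}H^2}{\varepsilon}\qquad\text{and}\qquad S\le\frac{16(d+1-\gamma)^3H^2}{\gamma\varepsilon}.$$

We use this theorem only for comparison.

## 3 Improved Upper Bound

Take a code of length $n=d+3$ whose first $d$ bits determine the action. Let $c(h)\in\{0,1\}^d$ encode $\pi^*(h)$. Let $t(h)$ be the least $t\ge1$ such that the $t$-th reward obtained by following $\pi^*$ from $h$ has positive expectation, and $t(h):=\infty$ if there is none. At a binarized history $(h,x)$, we say that $x$ *strays* if it differs from $c(h)$ in one of its first $\min\{|x|,d\}$ bits.

**Definition 4 (Delay Abstraction).** Write $t=t(h)$, $c=c(h)$ and $i=|x|$. If $t>T$, set $\psi(h,x):=\mathsf{hub}$. Otherwise set

$$\psi(h,x):=\begin{cases}
\mathsf{on}(t,i,c_{i+1})&\text{if } i<d\text{ and }x\text{ does not stray},\\
\mathsf{fork}(t)&\text{if }x=c,\\
\mathsf{pass}_1(t)&\text{if }x=c1,\\
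\mathsf{pass}_2(t)&\text{if }x\in\{c10,c11\},\\
\mathsf{off}(i)&\text{if }x\text{ strays and }i\le d+1,\\
\mathsf{hub}&\text{if }x\in\{c0,c00,c01\},\text{ or }x\text{ strays and }i=d+2.
\end{cases}$$

A correct word can reach the hub after $d+1$ bits, whereas a straying word needs $d+2$. This makes the correct word strictly better unless the hub has value zero. The pass states deal with that case by giving the correct word a second route, whose value will always be positive. The next two lemmas establish these two facts.

**Lemma 5 (Delay).** *Fix any dispersion and let $u_t:=\max\{v^*(\mathsf{hub}),v^*(\mathsf{pass}_1(t))\}$. At every state $s=\mathsf{on}(t,i,b)$,*

$$q^*(s,b)=\lambda^{d+1-i}u_t\qquad\text{and}\qquad q^*(s,1-b)\le\lambda\,q^*(s,b).$$

*Proof.* All transitions in this proof pay zero. From $\mathsf{fork}(t)$, bit $0$ leads to the hub and bit $1$ to $\mathsf{pass}_1(t)$, whichever history is used. So $v^*(\mathsf{fork}(t))=\lambda u_t$. Both bits lead from $\mathsf{off}(i)$ to $\mathsf{off}(i+1)$ if $i\le d$, and from $\mathsf{off}(d+1)$ to the hub. Hence

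$$q^*(s,1-b)\overset{(a)}{=}\lambda v^*(\mathsf{off}(i+1))\overset{(b)}{=}\lambda^{d+2-i}v^*(\mathsf{hub})\le\lambda^{d+2-i}u_t, \tag{2}$$

where (a) holds because the bit $1-b$ makes every history in $s$ stray, and (b) follows the off states to the hub.

We prove the formula for $q^*(s,b)$ by downward induction on $i$. For $i=d-1$, the bit $b$ leads to $\mathsf{fork}(t)$, which gives $\lambda^2u_t$. For smaller $i$, it leads to a mixture of the states $\mathsf{on}(t,i+1,\cdot)$. By the induction hypothesis and (2), each of these has value $\lambda^{d-i}u_t$. This proves the formula, and (2) then gives the inequality. ∎

**Lemma 6 (Positivity).** *For any dispersion, $u_t>0$ for every $t\le T$ that occurs as some $t(h)$.*

*Proof.* We have $u_t\ge v^*(\mathsf{pass}_1(t))=\lambda v^*(\mathsf{pass}_2(t))$. At any $(h,x)$ in $\mathsf{pass}_2(t)$, either bit executes $\pi^*(h)$. We use induction on $t$.

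If $t=1$, this action has positive expected reward.

If $t>1$, every successor $h'$ of positive probability has $t(h')\ge t-1$. At least one has equality, since the $t$-th expected reward from $h$ is positive. That successor lies in a state $\mathsf{on}(t-1,0,\cdot)$, whose value is $\lambda^{d+1}u_{t-1}>0$ by Lemma 5 and induction.

All rewards and values are nonnegative. In both cases $q^*(\mathsf{pass}_2(t),0)$ is therefore an average of strictly positive numbers, so it is positive. ∎

We can now bound the loss in the original environment.

**Theorem 7.** *For any surrogate MDP of the delay abstraction, every optimal policy uplifts to a $\gamma^TH$-optimal policy.*

*Proof.* By Lemmas 5 and 6, $b$ is the only optimal bit at $\mathsf{on}(t,i,b)$. So the uplifted policy $\pi$ executes $\pi^*(h)$ whenever $t(h)\le T$.

Let $\eta:=\sup_h(V^*(h)-V^\pi(h))$. If $t(h)\le T$, the two policies take the same first action, and the loss at $h$ is at most $\gamma\eta$. If $t(h)>T$, the first $T$ expected rewards of $\pi^*$ vanish, and the loss is at most $V^*(h)\le\gamma^TH$. Thus $\eta\le\max\{\gamma\eta,\gamma^TH\}$, which gives $\eta\le\gamma^TH$. ∎

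Counting the states gives our main upper bound.

**Theorem 8.** *For every environment and every $\varepsilon\in(0,1)$, the binarized version with the above code of length $d+3$ has an $\varepsilon$-admissible abstraction with*

$$S\le(2d+3)T+d+2\le8\,\lceil\log_2A\rceil\left\lceil\frac{\ln(1/\varepsilon)}{1-\gamma}\right\rceil.$$

*Proof.* The delay abstraction is $\varepsilon$-admissible by Theorem 7 and (1). For each $t\le T$ it has at most $2d$ on states, one fork and two pass states. The $d+1$ off states and the hub are shared by all $t$. The total is at most $8dT$. ∎

The counter $t$ served only to exclude a hub of value zero. Under either of two mild conditions it can be dropped, and then $\varepsilon$ and $\gamma$ disappear from the bound.

**Theorem 9.** *Take a code of length $d+2$ whose first $d$ bits determine the action. Every binarized environment has an abstraction with*

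$$S\le3\lceil\log_2A\rceil+2$$

*for which every optimal policy of the surrogate uplifts to an exactly optimal policy, in each of the following cases:*

1. *all expected rewards $r(ha)$ of the original environment are positive, and $B$ is arbitrary;*
2. *the environment is arbitrary, and each $B(\cdot\mid sb)$ has full support on $\psi^{-1}(s)$.*

*Proof.* With $c=c(h)$ and $i=|x|$, set

$$\psi(h,x):=\begin{cases}
\mathsf{on}(i,c_{i+1})&\text{if }i<d\text{ and }x\text{ does not stray},\\
\mathsf{off}(i)&\text{if }x\text{ strays and }i\le d,\\
\mathsf{hub}&\text{if }x=c,\text{ or }x\text{ strays and }i=d+1,\\
\mathsf{pass}&\text{if }x\in\{c0,c1\}.
\end{cases}$$

There are at most $2d+d+2$ states. Now $v^*(\mathsf{off}(i))=\lambda^{d+1-i}v^*(\mathsf{hub})$, and the downward induction of Lemma 5 gives, at $s=\mathsf{on}(i,b)$,

$$q^*(s,b)=\lambda^{d-i}v^*(\mathsf{hub}),\qquad q^*(s,1-b)=\lambda^{d+1-i}v^*(\mathsf{hub}).$$

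If $v^*(\mathsf{hub})>0$, the uplifted policy therefore always executes $\pi^*$. It remains to check this positivity.

In case 1, every history in $\mathsf{pass}$ pays a positive expected reward, so $v^*(\mathsf{pass})>0$. Every history in the hub either pays a positive expected reward or moves to $\mathsf{pass}$. So $v^*(\mathsf{hub})>0$.

In case 2, we may assume that some $r(ha)$ is positive, since otherwise all policies are optimal. Every history with $|x|=d+1$ lies in the hub or in $\mathsf{pass}$. By full support, one of these two states has a bit with positive surrogate reward, and the hub moves to $\mathsf{pass}$ with positive probability. Again $v^*(\mathsf{hub})>0$. ∎

Replacing each reward $r$ by $(1+r)/2$ does not change the optimal policies. Case 1 therefore covers every environment and every dispersion, provided that the rewards are normalized to $[1/2,1]$ before binarization.

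## 4 Matching Lower Bounds

**Arbitrary Codes.** We first show that no further redundancy improves Theorem 8 or case 1 of Theorem 9 by more than a constant factor. The proof is a pumping argument in the sense of automata theory [RS59].

**Theorem 10.** *For every code of length $n$, there is an environment whose binarized version needs*

$$S\ge n(T-1)+d\ge dT$$

*states in any $\varepsilon$-admissible abstraction. There is also an environment with positive rewards that needs $S\ge d$.*

*Proof.* The first percept names an action. If the agent begins with that action, it receives reward $1$ at the $T$-th original step and at all later ones. All other rewards are zero. A wrong first action loses $\gamma^{T-1}H>\varepsilon H$.

Call a binarized history *$k$-silent* if its next $k$ rewards are zero whatever bits are played. Let $Z_k$ be the set of states containing a $k$-silent history. These sets decrease with $k$, so $Z_k=Z_{k+1}$ for some $k\le S$.

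Place each state of $Z_k$ on a $(k+1)$-silent history. Both bits then pay zero and stay in $Z_k$, so both are optimal there. Choose a deterministic optimal policy that plays $0$ on $Z_k$, and hence on $Z_S\subseteq Z_k$.

After $i<n$ bits of the first word, the history is $(nT-i-1)$-silent. The policy therefore plays $0$ unless $i\ge nT-S$. As the first percept varies, it produces at most $2^{\max\{0,\,S-n(T-1)\}}$ different first words. Admissibility requires all $A\ge2$ actions to occur, so $S-n(T-1)\ge d$.

For the second claim, let all rewards be $1$ if the first action is correct and $(1-\varepsilon)/2$ otherwise. A wrong first action again loses more than $\varepsilon H$. After $i$ bits the history is $(n-i-1)$-silent, so the same argument applies with $1$ in place of $T$. ∎

The remaining bounds use a comparison principle. For a fixed abstraction, let $\Gamma(s)$ be the set of actions that are optimal at $s$ in at least one surrogate.

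**Lemma 11 (Comparison).** *Fix a surrogate with discount-factor $\beta<1$, a set $X\subseteq\mathcal S$ and a function $f:X\to\mathbb R$. Call an action $a$ bounded above at $s\in X$ if either $q^*(sa)\le f(s)$, or it pays some $\rho$ and moves surely to some $s'\in X$ with $\rho+\beta f(s')\le f(s)$. Define bounded below by reversing both inequalities.*

1. *If every $a\in\Gamma(s)$ is bounded above at every $s\in X$, then $v^*\le f$ on $X$.*
2. *If every $s\in X$ has an action that is bounded below, then each such action satisfies $q^*(sa)\ge f(s)$. In particular, $v^*\ge f$ on $X$.*

*Proof.* Let $\eta:=\max_X(v^*-f)$. An optimal action at a maximizing state gives $\eta\le\max\{0,\beta\eta\}$, so $\eta\le0$. For part 2, argue in the same way with $\max_X(f-v^*)$ and the given actions. This yields $v^*\ge f$, and substituting back bounds $q^*$. ∎

**Codes without Spare Bits.** The gains of Section 3 cannot be obtained by a sharper analysis of the shortest code.

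**Proposition 12.** *If $A=2^d$ and $n=d$, there is an environment whose binarized version needs $S\ge\lfloor1/(4\varepsilon)\rfloor$ states in any $\varepsilon$-admissible abstraction.*

*Proof.* Let $K:=\lfloor1/(4\varepsilon)\rfloor$, which we may assume is at least $2$. The first percept announces $y\in\{1/2+2\varepsilon k:1\le k\le K\}$. Repeating the word $0^d$ pays $y$ at each original step. Playing $0^{d-1}1$ and then repeating $1^d$ pays $y-2\varepsilon$ at each original step. A deviation from these two sequences pays zero from then on.

Admissibility forces the word $0^d$ along the first sequence, and $1^d$ along the second once its first word has been played. Call the binarized histories inside these forced words $0$-histories and $1$-histories. Their states have $\Gamma=\{0\}$ and $\Gamma=\{1\}$, respectively, so no state contains both kinds.

Let $W$ be the $\lambda$-discounted return from repeating the forced bit. It takes finitely many values. At each state of the first kind, place bit $0$ on a $0$-history with the least $W$. At each state of the second kind, place bit $1$ on a $1$-history with the greatest $W$. By Lemma 11, $v^*\circ\psi\le W$ on $0$-histories and $v^*\circ\psi\ge W$ on $1$-histories.

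The history $\tau_y:=(y,0^{d-1})$ has $W=yH$. If $S<K$, two such histories with $y<y'$ share a state $s$. Placing $(s,1)$ on $\tau_{y'}$ gives $q^*(s,1)\ge(y'-2\varepsilon)H\ge yH\ge v^*(s)$. This contradicts $\Gamma(s)=\{0\}$. ∎

**Original Actions.** We now show that the first bound of Theorem 3 is tight. If an abstraction is too small, we will find many parts of the environment whose surrogate values can be moved independently. We then use them to make the agent wait forever for an opportunity that never comes.

Assume that $\gamma\ge0.9$, $\varepsilon<1/4$ and $A\ge6$. Let $\mathbb F:=\mathbb Q(\gamma)$, a countable dense subfield of $\mathbb R$. Consider all finite MDPs of the following form, with rewards and probabilities in $\mathbb F$:

- There is one absorbing state with reward zero. The other states are called *nodes* and are named by natural numbers.
- Each node has a nonempty *label* $G\subseteq\mathcal A$ of *safe* actions. A safe action pays a reward in $[1/2,1]$ and leads to a random node.
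- Every other action pays zero and leads to the absorbing state.

In our environment, the percept is the current node together with the part of its MDP that is reachable from it. There are countably many such percepts, and each has positive initial probability. Any finite list of new nodes that refer to one another and to old nodes is thus already present in the environment. So we may select nodes after seeing the abstraction.

Fix an $\varepsilon$-admissible abstraction $\psi$. A history is *at* the node in which it ends. Different histories at one node may lie in different states. An unsafe action loses at least $H/2$, so

$$\Gamma(\psi(h))\subseteq G\quad\text{whenever $h$ is at a node with label }G. \tag{3}$$

A node is *tight* if equality holds for every history at it.

*Labels.* Put $N:=16S/2^A$. Call $G$ *usable* if it contains $a^1$ and $a^2$, has size at least $A/2$, and equals $\Gamma(s)$ for at most $N$ states $s$. At least $2^{A-3}$ sets have the first two properties, and fewer than $2^{A-4}$ violate the third. So at least $2^{A-4}$ are usable.

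We hand out the usable labels in order of non-increasing size, and call the next one *fresh*. A fresh label contains no earlier label. By (3), a history at a freshly labeled node never lies in a state whose $\Gamma$ is an earlier label. Consequently, choices of $B$ on the states of such histories never conflict with choices made for earlier labels.

*Anchors.* The first two labels go to two *anchor* nodes. All their safe actions are self-loops, paying $1/2$ at one anchor and $1$ at the other.

Consider one anchor, and place every state that contains a history at it on such a history. By (3), $v^*$ is constant on these states and all safe actions tie. So each anchor is tight, and the two occupy disjoint sets of states. We keep these placements from now on. The anchor states have the values $H/2$ and $H$.

Let $I:=[0.74H,0.76H]\cap\mathbb F$.

**Definition 13 (Dial).** A *dial of width $w>0$* consists of a set $\Lambda$ of handed-out labels other than those of the anchors, a node $\nu$, a number $z_\nu\in I$, and two settings, *low* and *high*. Each setting specifies $B$ on the states with $\Gamma(s)\in\Lambda$. For every history $h$ at $\nu$, and however $B$ is chosen on the other non-anchor states, we require

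$$v^*(\psi(h))\le z_\nu\ \text{ if low},\qquad v^*(\psi(h))\ge z_\nu+\tfrac54w\ \text{ if high}.$$

Dials with disjoint label sets can be set independently.

An *exit at level $z\in I$* is a safe action that pays $(1-\gamma)z$ and moves in one of two ways. A *plain* exit moves to the anchors, with probabilities that make their mean value $z$. An exit *through a dial* moves to $\nu$ with probability $0.9$, and otherwise to the anchors with conditional mean value $10z-9z_\nu\in[H/2,H]$.

Suppose that $(s,b)$ is placed on a history where $b$ is an exit at level $z$. Since $0.9\cdot\frac54\gamma\ge1$,

$$q^*(sb)=z\ \text{ (plain)},\qquad q^*(sb)\le z\ \text{ (low)},\qquad q^*(sb)\ge z+w\ \text{ (high)}. \tag{4}$$

Let $J$ be the least integer with $\gamma^J\le0.8$. Then $\gamma^J>0.7$ and $J+1\le H\ln(5/4)+2\le H/2$. The first part of the next lemma creates narrow dials. The second widens them, and its weaker hypothesis accounts for the factor $A$ in the final bound.

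**Lemma 14 (Building Dials).** *Let $G$ be fresh, and let $\omega\in\mathbb F$ satisfy $0<\omega\le H/100$.*

1. *If $500N\omega\le H^2$, there is a dial of width $4\omega/5$ with $\Lambda=\{G\}$.*
2. *Suppose that $500N\omega\le|G|H^2$, and that $1+A(J+1)$ dials of width $\omega$ with disjoint label sets are given. Then there is a dial of width $4\omega/3$ that uses only their labels and $G$.*

*Proof.* Put

$$\delta:=\frac{\omega}{(1-\gamma^J)H}\le\frac{5\omega}{H}\le\frac1{20},\qquad Z:=\{0.75H+k\delta:k=0,1,\dots\}\cap[0.75H,0.76H].$$

Then $|Z|>H/(100\delta)\ge H^2/(500\omega)$. We treat the two parts together, with $(w,\sigma):=(0,-\delta)$ in part 1 and $(w,\sigma):=(\omega,\delta)$ in part 2. For $z\in Z$ and $0\le j\le J$, let

$$z_j:=z+\sigma(1-\gamma^j)H,\qquad\rho_z:=(1-\gamma)z+\sigma\in[1/2,1].$$

Note that $z_j=\rho_z+\gamma z_{j-1}$ for $j\ge1$. Also $z_j-w\in[z-\omega,z]$, so $z_j-w\in I$.

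*Step 1: chains.* For $a\in G$, $z\in Z$ and $0\le j\le J$, take a node $(a,z,j)$ with label $G$. Its safe actions are as follows.

- If $j\ge1$, action $a$ pays $\rho_z$ and moves to $(a,z,j-1)$.
- If $j=0$, action $a$ is an exit at level $z$.
- Every $b\in G\setminus\{a\}$ is an exit at level $z_j-w$.

In part 1 all exits are plain. In part 2, the exit $a$ at $j=0$ goes through one given dial, called the *terminal* dial. Each pair $(b,j)$ has a further given dial of its own, through which the exits $b\ne a$ at index $j$ go. In part 1, instructions below to set these dials are void.

For a history $h$ at $(a,z,j)$ with $j\ge1$, let $h'$ be its successor under $a$.

*Step 2: two extreme dispersions.* Let $\mathcal C$ be any set of histories at these nodes that is closed under $h\mapsto h'$. Write $\mathcal C_s:=\mathcal C\cap\psi^{-1}(s)$. We define lower and upper values on $\psi(\mathcal C)$, in the manner of bounded-parameter and game-based abstractions [GLD00, KNP06]:

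$$L(s)=\max_{b\in G}\min_{h\in\mathcal C_s}\ell(h,b),\qquad U(s)=\max_{h\in\mathcal C_s}u(h).$$

Here, for $h$ at $(a,z,j)$,

$$\ell(h,b):=\begin{cases}z_j-w&b\ne a,\\ z&b=a,\ j=0,\\ \rho_z+\gamma L(\psi(h'))&b=a,\ j\ge1,\end{cases}\qquad
u(h):=\begin{cases}z+w&j=0,\\ \rho_z+\gamma U(\psi(h'))&j\ge1.\end{cases}$$

Both systems are $\gamma$-contractions, so they have unique solutions. Only finitely many distinct expressions occur, so the extrema are attained. Induction on $j$ gives

$$L(\psi(h))\le z_j,\qquad U(\psi(h))\ge z_j+\gamma^jw\qquad\text{for }h\in\mathcal C\text{ at }(a,z,j). \tag{5}$$

The *lower placement* puts each $(s,b)$, $b\in G$, on a minimizer of $\ell(\cdot,b)$. If all given dials are low, then (3), (4) and Lemma 11 give $v^*\le L$.

The *upper placement* takes at each $s$ a maximizer of $u$, say at $(a,z,j)$, and puts $(s,a)$ on it. If the terminal dial is high, then (4) and Lemma 11 give $v^*(s)\ge q^*(sa)\ge U(s)$.

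*Step 3: the nodes are tight.* Let $h$ be at $(a,z,j)$ and $s:=\psi(h)$. Apply Step 2 to the path $\mathcal C=\{h,h',h'',\dots\}$.

To see that $a\in\Gamma(s)$, set the terminal dial high and the others low. Use the upper placement, which here concerns only action $a$, and place the other actions at $s$ on $h$. Then $q^*(sa)\ge z_j$ by (5), while every other safe action has value at most $z_j-w$. By (3), $a$ is optimal.

Now suppose that some $b\in G\setminus\{a\}$ is not in $\Gamma(s)$. Set the dial of $(b,j)$ high and the others low. Use the lower placement, except that $(s,b)$ is placed on $h$. Within $\mathcal C$, the high dial is used only by action $b$ at $h$. Since $b\notin\Gamma(s)$, part 1 of Lemma 11 still applies, and

$$v^*(s)\le L(s)\overset{(a)}{\le}z_j\overset{(b)}{\le}q^*(sb),$$

where (a) is (5) and (b) is (4). So $b$ is optimal, which is a contradiction.

*Step 4: a gap in the values.* Now let $\mathcal C$ consist of all histories at the nodes of Step 1. By tightness, all states of $\psi(\mathcal C)$ have $\Gamma=G$, so there are at most $N$ of them. The new low setting is the lower placement with all given dials low. The new high setting is the upper placement with all given dials high. Unspecified choices are arbitrary. It remains to choose $\nu$.

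In part 1, $N<|Z|$. So for some $z\in Z$, the interval $[z-\delta,z)$ contains no value of $U$. Fix any $a\in G$. We claim that $U(\psi(h))\ge z$ for every $j$ and every $h$ at $(a,z,j)$. For $j=0$ this is (5). For $j\ge1$, induction gives $U(\psi(h))\ge\rho_z+\gamma z=z-\delta$, and the choice of $z$ improves this to $z$.

At $\nu:=(a,z,J)$, the high value is thus at least $z$. By (5), the low value is at most $z_J=z-\omega\in I$. This is a dial of width $4\omega/5$.

In part 2, assign to each state $s\in\psi(\mathcal C)$ one action $b(s)$ attaining the maximum in $L(s)$. Some $a\in G$ is assigned to at most $N/|G|<|Z|$ states. Choose $z\in Z$ such that none of these states has $L(s)\in(z,z+\delta]$. We claim that $L(s)\le z$ whenever $s$ contains a history $h$ at $(a,z,j)$. We use $L(s)\le\ell(h,b(s))$ and induction on $j$.

- If $b(s)\ne a$, then $L(s)\le z_j-\omega\le z$.
- If $b(s)=a$ and $j=0$, then $L(s)\le z$.
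- If $b(s)=a$ and $j\ge1$, then $L(s)\le\rho_z+\gamma z=z+\delta$, and the choice of $z$ improves this to $z$.

At $\nu:=(a,z,J)$, the low value is thus at most $z$. By (5), the high value is at least $z+(1+\gamma^J)\omega\ge z+1.7\omega$. Since $1.7>\frac54\cdot\frac43$, this is a dial of width $4\omega/3$. ∎

**Theorem 15.** *There is an absolute constant $C$ with the following property. If $\gamma\ge0.9$, $\varepsilon\le1/C$ and $A\ge C\ln^2(H/\varepsilon)$, then there is an environment for which every $\varepsilon$-admissible abstraction has*

$$S\ge\frac{A\,2^A}{C\,\varepsilon(1-\gamma)^2}.$$

*Proof.* Take the environment above and suppose that $S$ is smaller. Then $N<16AH^2/(C\varepsilon)$. The estimates below hold once $C$ is a sufficiently large absolute constant.

*Step 1: many wide dials.* Part 1 of Lemma 14 applies to any $\omega\in\mathbb F\cap[\varepsilon/A,2\varepsilon/A]$. Since $|G|\ge A/2$, the numerical hypothesis of part 2 holds for every $\omega<12\varepsilon$. So $O(\ln A)$ levels of recursion, always with fresh labels, produce a dial of width at least $12\varepsilon$.

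Each level multiplies the number of labels by at most $2+A(J+1)\le AH$. As $\ln H\le\sqrt{A/C}$, one such dial uses $(AH)^{O(\ln A)}\le2^{A/4}$ labels.

Put $m:=\lceil2^{A/2}\rceil$. Since $2+m2^{A/4}+m\le2^{A-4}$, we can build $m$ such dials with disjoint label sets and then take $m$ more fresh labels $G_1,\dots,G_m$. Moreover,

$$S<A2^AH^2/\varepsilon\le2^{2A}\le m^4<\binom m5. \tag{6}$$

*Step 2: waiting nodes.* Let $z:=3H/4$ and $g\in\mathbb F\cap(\varepsilon,2\varepsilon)$. For each five-element set $M\subseteq\{1,\dots,m\}$ and each $i\in M$, take a node $(M,i)$ with label $G_i$ and the following safe actions.

- Action $a^1$ *waits*. It pays $(1-\gamma)z-g$ and moves to $(M,i')$, with $i'$ uniform on $M$.
- Action $a^2$ is an exit at level $z$ through dial $i$.
- The others, of which there is at least one, are plain exits at level $z$.

Call a history at $(M,i)$ a *waiting history* of type $M$ and index $i$. Let $X$ be the set of states containing a waiting history.

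We claim that all waiting histories in one state have the same index. Let $h$ have index $i$. Set all dials low and place every state of $X$ on a waiting history, using $h$ for $\psi(h)$. By (3) and (4), $y:=\max_Xv^*$ satisfies $y\le\max\{z,(1-\gamma)z-g+\gamma y\}$, so $y\le z$. The plain exits are therefore optimal at $\psi(h)$. Hence $\Gamma(\psi(h))\cup\{a^1,a^2\}=G_i$, and the state determines $i$.

*Step 3: a misleading surrogate.* By (6), there is a set $M$ such that no state of $X$ has all its waiting histories of type $M$. Place every state of $X$ on a waiting history of some other type. Set the dials in $M$ low and all remaining dials high.

The plain exits give $v^*\ge z$ on $X$. At states with index outside $M$, action $a^2$ gives $v^*\ge z+12\varepsilon$.

Now let $s\in X$ have its index in $M$. It is placed on a history of some type $M'\ne M$, so waiting reaches an index outside $M$ with probability at least $1/5$. Therefore

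$$q^*(sa^1)\ge(1-\gamma)z-g+\gamma\left(z+\tfrac{12}5\varepsilon\right)\ge z-g+2.16\,\varepsilon>z.$$

By (4), every other safe action at $s$ has value at most $z$. So every optimal policy waits at $s$.

In the real environment, waiting from $(M,i)$ only ever visits indices in $M$. The uplifted policy thus waits forever and earns $z-gH$, whereas a plain exit earns $z$. The loss is at least $gH>\varepsilon H$, contradicting admissibility. ∎

## 5 Conclusions

When the binary code may be chosen, the number of states needed for planning with arbitrary surrogates lies between $dT$ and $(2d+3)T+d+2$. Compared with [MH21b], this replaces $\log^3A$ by $\log A$, $(1-\gamma)^{-2}$ by $(1-\gamma)^{-1}$, and $1/\varepsilon$ by $\log(1/\varepsilon)$. For positive rewards, the number lies between $d$ and $3d+2$. Without sequentialization it is $\Theta(A2^AH^2/\varepsilon)$ in the range of Theorem 15, so the first bound of [MH21b] cannot be improved there by more than a constant factor.

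The new upper bounds use two or three more bits per action than [MH21b], and Proposition 12 shows that some redundancy is unavoidable. Like the earlier extreme abstractions, ours are defined from an optimal policy, so they prove existence and do not provide a learning algorithm. Unlike the earlier ones, they do not make $v^*$ an approximation of $V^*$. Approximating all values to within $\varepsilon H$ would already require order $1/\varepsilon$ states.

We leave open what a single spare bit can achieve, and whether Theorem 15 extends to action-spaces of constant size.
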